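# Chinchilla Scaling Is Provably Necessary for Learning Rare Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Why should a compute-optimal model be so much larger than the information it ends up holding? Under Chinchilla scaling the parameter count $N$ grows linearly with the dataset size $D$, yet the description length of the trained model appears to grow sublinearly. This suggests that a better training algorithm could use a far smaller model. We prove that no such algorithm exists for a broad class of sources, in which rules with Zipf frequencies are mixed into background data and two instances of a rule are too few to reveal it. For every Zipf exponent and any bounded number of epochs, every learner that is near-optimal at compute $C\asymp ND$ must have $N$ and $D$ of order $\sqrt C$, up to a logarithm. The proof rests on a new multi-pass memory–sample inequality. If $k$ instances of a rule of frequency $p$ look independent, then discovering the rule requires $N^kD\gtrsim p^{-(k+1)}$ up to a logarithm, and this is tight. On the same sources, an optimal model compresses to size $D^{1-\beta}$ once training ends and has generalization gap $O(D^{-\beta})$, where $\beta$ is the data scaling exponent.

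## 1 Introduction

Compute-optimal language models are trained on a roughly constant number of tokens per parameter (Hoffmann et al., 2022; Besiroglu et al., 2024). Finzi et al. (2025) argued that these models use less and less of their capacity as they grow. Their estimate of the information in the weights scales as $D^{1-\beta}$ while the parameter count scales as $D$, and they used this difference to obtain generalization bounds that improve with scale. Explicit codes have since supported the same picture (Qiu et al., 2026).

This finding puts the Chinchilla rule itself in question. If a trained model fits in a vanishing fraction of its parameters, the remaining parameters might be an artifact of gradient descent or of the transformer. An algorithm that trained at the compressed size would then improve the exponent of the compute scaling law. An analysis of one optimizer cannot exclude this possibility. Neither can an argument that counts the information in the final model.

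We study a second use of parameters. A learner that meets an instance of a rare rule cannot yet tell it apart from the surrounding data. It has to hold on to many documents, nearly all of them useless, until enough instances of one rule are present together. If $k$ instances look like noise, a buffer of $N$ documents discovers a rule of frequency $p$ at rate about $p(pN)^k$ per step.

Our main technical result shows that no other use of memory does substantially better. The case $k=1$ is the classical needle problem, whose tradeoff depends only on the product $ND$ and therefore cannot choose between parameters and data. For $k\ge2$, memory is worth more than data until the two are comparable, and data is the bottleneck after that. This forces $N\asymp D$ whatever the Zipf exponent. Because the buffer can be discarded at the end, the same mechanism produces models that become more compressible and generalize better with scale.

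## 2 Background

### 2.1 Chinchilla Scaling and Information Growth

Hoffmann et al. (2022) fit the pretraining loss by $E+AN^{-\alpha}+BD^{-\beta}$ and minimize it at fixed compute $C\propto ND$. The optimum has $N\propto D$ exactly when $\alpha=\beta$, which holds empirically within error.

Models with Zipf-distributed skills (Hutter, 2021; Michaud et al., 2023) explain the power laws but not this equality. If parameters only store the skills that have been learned, then $\alpha=\beta/(1-\beta)$. The optimal allocation is then $N\propto D^{1-\beta}$, and the excess loss is $C^{-\beta/(2-\beta)}$. This model size agrees with the information estimate of Finzi et al. (2025) and is polynomially smaller than the Chinchilla size.

### 2.2 Learners with Bounded Memory

A *learner* reads $D$ documents, in the same order in each of $r$ epochs, and keeps a state in a finite set $\mathcal M$. Each update is an arbitrary function of the state, the current document, the step number and a free random string. The final state and the random string determine a distribution $\hat P$ over documents.

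A *word* takes $q$ values and holds $w=\log q$ nats. The learner has size $N$ if $|\mathcal M|\le q^N$, and we charge it compute $rND$. The state includes weights, optimizer state and any replay buffer. Since updates are unrestricted, the definition covers every architecture and optimizer, as well as data filtering and self-generated training data.

### 2.3 Sources with Rare Rules

A *rule family* consists of a finite document set $\mathcal X$, a background distribution $U$, and a prior $\pi$ on a finite set of rules $\Theta$. Each rule $\theta$ has a distribution $P_\theta$ supported on its set of instances $A_\theta\subseteq\mathcal X$. The rules are partitioned into topics $z$. The family has **order $k$** if, for a fixed integer $\ell$, it satisfies the following conditions.

- **(A1) Bounded length.** $|\Theta|\le q^\ell$, and $U(x)\ge q^{-\ell}$ for all $x$.
- **(A2) Rules are specific.** $\pi(x\in A_\theta\mid z)\le 1/q$ for all $x$ and $z$.
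- **(A3) $k$ instances reveal only a common topic.** Each topic has a distribution $U_z\le\ell U$ such that
$$\mathrm{TV}\big(\mathbb E[P_\theta^{\otimes k}\mid z],\,U_z^{\otimes k}\big)\le \ell/q .$$

A family of order $k$ also has every lower order. It has **exact order $k$** if one more condition holds.

- **(A4) $k+1$ instances identify the rule.** Assign $k+1$ documents in any way to the background or to independently drawn rules. With probability at least $1-\ell/q$, the set of rules containing all of them is $\{\theta\}$ if all were assigned to the same rule $\theta$, and is empty otherwise.

For example, let documents be points of $\mathbb F_q^2$, let $U$ be uniform, and let $P_\theta$ be uniform on the graph of a uniformly random polynomial of degree less than $k$. The values of such a polynomial at $k$ distinct inputs are independent and uniform, and they determine it. This family therefore has exact order $k$, with one topic and $\ell=k^2$ for $k\ge2$. When $k=2$ the rules are lines: any two points fit a line, and a third confirms it.

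Fix $\beta\in(0,1)$, put $s=1/(1-\beta)$, and draw $\theta_1,\theta_2,\dots$ independently from $\pi$. The documents are IID from
$$P=\tfrac12U+\sum_{i\ge1}p_iP_{\theta_i},\qquad p_i=\frac{i^{-s}}{2\zeta(s)} .$$
The *excess loss* of a learner is $\mathbb E\,\mathrm{KL}(P\|\hat P)$, its expected test loss above the entropy of the source. We write $\mathcal E_r(N,D)$ for the infimum over all learners of size $N$ that use $D$ documents and $r$ epochs.

Constants in $\lesssim$ and $\asymp$ depend only on $(\beta,k,\ell)$, and $q$ is assumed large in terms of these. Our results hold at all scales $D\le q^{1/(10k)}$, so documents need only be logarithmically long in the size of the dataset.

## 3 Memory–Sample Bound

We first bound what a learner can discover about one rare rule. We then apply this bound to each rule in the tail of the source and convert undiscovered rules into loss. Optimizing at fixed compute gives our main result, Theorem 3.3.

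### 3.1 A Needle Inequality of Every Order

Let $\mathsf h^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ be the squared Hellinger distance. The following theorem does not assume (A1)–(A4).

**Theorem 3.1.** *Let $U$ and $(P_\theta)$ be distributions on a finite set and let $\theta\sim\pi$. Suppose that for some $k\ge2$ and $\epsilon>0$,*
$$\mathrm{TV}\big(\mathbb E_\theta P_\theta^{\otimes k},U^{\otimes k}\big)\le\epsilon .$$
*Consider a learner with state set $\mathcal M$ that makes $r$ passes over $D\le\epsilon^{-1/(8k)}/60$ documents. Let $\nu_\theta$ and $\nu_0$ be the laws of its final state and random string when the documents are IID from $(1-p)U+pP_\theta$ and from $U$, respectively. Put*
$$S=2r\log|\mathcal M|,\qquad n=\Big\lceil \frac{8kS}{\log(1/\epsilon)}\Big\rceil+2 .$$
*Then*
$$\mathbb E_\theta\,\mathsf h^2(\nu_\theta,\nu_0)\le18^k\Big[\underbrace{2pn}_{\text{Stored Instance}}+\underbrace{(1+pD)(pn)^{k-1}\min\{pS,1\}}_{\text{Discovery}}+\underbrace{\epsilon^{1/(8k)}}_{\text{Residual}}\Big].\tag{1}$$

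The proof is in Appendices A.1–A.3. The number $n$ is roughly how many documents fit in memory. The first term accounts for an instance that happens to be stored when training ends. The second accounts for an instance that arrives while $k$ earlier ones are still remembered.

For $\epsilon\asymp1/q$, bounded $r$ and $pN\ll1\le pD$, the theorem says that discovery requires $wN^kD\gtrsim p^{-(k+1)}$. For polynomials, searching successive blocks of $\Theta(N)$ documents succeeds once $N^kD\gtrsim p^{-(k+1)}$ (Appendix A.6). The tradeoff is thus tight up to the word size.

### 3.2 Retention and Forgetting

Communication arguments for the needle problem bound the information in a transcript of memory states. Here such a transcript can contain too much. A learner may store many instances over the course of training, enough to determine $\theta$, and still learn nothing because it never holds them together. A proof has to use the fact that the learner forgets.

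We call a document *retained* at a later time if it makes the state at that time much more likely. At most $n$ documents are retained at once. An instance of the rule opens an *excursion*, which lasts until that instance is no longer retained.

Within an excursion we condition on the opening instance. This leaves a family whose instances are $(k-1)$-wise independent, so we can recurse. When the excursion closes, the state depends only weakly on the opening instance, and pairwise independence lets us remove the conditioning. Each level of nesting contributes a factor $pn$.

To handle several epochs, we condition on the states at the ends of the passes and run the passes in parallel, as Braverman et al. (2024) do for the coin problem. We then compare the true run with a Markov chain that is allowed to die.

### 3.3 Extending to Many Rules

**Theorem 3.2.** *For a family of order $k\ge2$, all $N,r\ge1$ and $D\le q^{1/(10k)}$, we have $\mathcal E_r(N,D)\gtrsim w\rho^\beta$, where*
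$$\rho=\max\Big\{D^{-1},\ \ N^{-\frac1{1-\beta}},\ \ \big(w(rN)^kD\big)^{-\frac1{k+1}},\ \ \big((rN)^{k-1}D\big)^{-\frac1k}\Big\}.$$

The proof is in Appendix A.4. Most rules that are much rarer than $\rho$ go unlearned, because they never appear, do not fit in the final model, or cannot be discovered. The last entry is a weaker form of the third that avoids the factor $w$.

### 3.4 Allocation for Compute-Optimal Learners

**Theorem 3.3.** *Take any family of order $k\ge2$, any $\beta\in(0,1)$ and any budget $1\le C\le q^{1/(10k)}$. Then*
$$\min_{rND\le C}\mathcal E_r(N,D)\asymp w\,C^{-\beta/2},$$
*and this rate is attained in one epoch. Every learner with $rND\le C$ whose excess loss is within a factor $\lambda$ of the minimum satisfies*
$$\sqrt C/w\lesssim rN\lesssim\sqrt C,\qquad \sqrt C\lesssim D\lesssim w\sqrt C,$$
*with constants that also depend on $\lambda$. If $k\ge3$, then $rN\asymp D\asymp\sqrt C$.*

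The proof is in Appendix A.5. When $q$ is polynomial in $C$, the factor $w$ is of order $\log C$. For a bounded number of epochs, the Chinchilla exponents $(\frac12,\frac12)$ are therefore the only optimal ones, over all training algorithms and for every $\beta$. From order three onward, the number of documents per word of memory must stay between two constants. No number of epochs improves the compute exponent $\beta/2$.

## 4 Evaluating the Scaling Law

For families of exact order we can also determine the optimal loss away from the frontier.

**Theorem 4.1.** *For a family of exact order $k\ge2$, all $N\ge1$ and $D\le q^{1/(10k)}$,*
$$\frac{\mathcal E_1(N,D)}{w}\ \lesssim\ \underbrace{D^{-\beta}}_{\text{Unseen Rules}}+\underbrace{(N^kD)^{-\frac{\beta}{k+1}}}_{\text{Undiscovered Rules}}+\underbrace{N^{-\frac\beta{1-\beta}}}_{\text{Unstored Rules}} .\tag{2}$$
*The reverse inequality holds with $N^kD$ replaced by $wN^kD$. For lines, the learner attaining (2) uses $O(N\log N)$ field operations and comparisons per document.*

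The proof is in Appendix A.6. The last statement shows that, for lines, the charge $ND$ also reflects the running time of the optimal learner.

The first term dominates when $N\ge D$, and the third dominates when $N\le D^{(1-\beta)/(1+k\beta)}$. In between, the learner sees more rules than it learns and has room to store them, but cannot find them. As $k$ grows, the middle term approaches $N^{-\beta}$, which gives the additive Chinchilla form with $\alpha=\beta$.

As an illustration, take the value $\beta=0.37$ used by Finzi et al. (2025). Counting storage alone would predict $N\propto D^{0.63}$ and excess loss $C^{-0.227}$. On our sources the optimum is $N\propto D$ and $C^{-0.185}$.

## 5 Compressibility and Generalization at the Frontier

The memory required by Theorem 3.3 is needed only during training. Define the generalization gap of $\hat P$ as
$$\mathbb E_{X\sim P}[-\log\hat P(X)]+\frac1D\sum_{t=1}^D\log\hat P(X_t).$$

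**Corollary 5.1.** *Take a family of exact order $k\ge2$ and $D\le q^{1/(10k)}$.*

1. *A one-epoch learner of size $N=\ell D$ attains the compute-optimal excess loss $O(wD^{-\beta})$. Its output is described by $O(D^{1-\beta})$ words and has expected generalization gap $O(wD^{-\beta})$.*
2. *Any fixed-length code for models with this expected excess loss needs $\Omega(D^{1-\beta})$ words, even if the encoder knows the rules.*
3. *Suppose a learner of size $O(D^{1-\beta})$ attains this loss in a bounded number of epochs over $D'\le q^{1/(10k)}$ documents. Then $D'=\Omega(D^{1+k\beta}/w)$, and its compute is $\Omega(D^{2+(k-1)\beta}/w)$.*

The proof is in Appendix A.7. On these sources the information estimate $D^{1-\beta}$ of Finzi et al. (2025) is the correct size of the final model, and the fraction of memory worth keeping decays as $N^{-\beta}$. Training at the compressed size is nevertheless polynomially more expensive than training a large model and compressing it afterward.

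## 6 Additional Related Work

**Theories of Compute-Optimal Scaling.** Paquette et al. (2024) determine the optimal allocation for one-pass SGD in a random features model. Jeon and Van Roy (2024) obtain a nearly linear allocation by optimizing an information-theoretic upper bound, and Nayak and Varshney (2024) obtain equal scaling for a particular iterative decoding process. Pan et al. (2025) derive model scaling from a capacity constraint on the final model. Theorem 3.3 differs in proving that the allocation is necessary for every learner. Huang et al. (2026) connect the benefits of model size to the retention of rare tasks, which is close in spirit to our mechanism. Li et al. (2020) observed that training a large model and then compressing it can be the cheaper option.

**The Needle Problem.** The closest technical work concerns a single repeated element in a uniform stream. Lovett and Zhang (2023) proved $rSD\gtrsim p^{-2}$ up to a logarithm for $r$ passes and $S$ bits, and Braverman et al. (2024) removed the logarithm. Garg et al. (2026) give multi-pass bounds for general planted structures under a condition on one averaged sample. These bounds are all linear in memory. We use the information measure of Braverman et al. (2020), and we follow Braverman et al. (2024) in charging information between planted positions. The nested excursions, which produce the power $N^k$, are new to our knowledge.

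**Memory Lower Bounds for Learning.** Raz (2016) showed that parity learning needs quadratic memory or exponentially many samples, and Lyu et al. (2023) extended this to a constant number of passes. Garg et al. (2021) showed that label noise with bias $p$ multiplies the one-pass memory threshold by $1/p$ for extractor matrices, which resembles the large-$k$ limit of (1). A recent preprint (arXiv:2612.42591) gives one-pass tradeoffs under a higher-moment condition. Theorem 3.1 assumes only approximate $k$-wise independence, allows several passes, and gives the full polynomial tradeoff. Brown et al. (2022) earlier exhibited natural problems on which sample-efficient training needs much more space than the final classifier.

## 7 Discussion

We have shown that a fixed ratio of data to parameters, sublinear information growth and a shrinking generalization gap can all arise on the same sources, for a common reason. Rare rules have to be found among unrelated data, and finding them takes more memory than storing them.

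The theorems concern the sources of Section 2.3, and we have not shown that natural text belongs to this class. The constants are too loose to predict the observed twenty tokens per parameter. The charge $rND$ models dense training. For sparse or retrieval-based systems, Theorem 3.2 still constrains total memory, but it does not constrain operations in the same way. We also leave open the remaining factor of $w$, epochs that reshuffle the data, and the exact dependence on $r$ when it grows polynomially.

The mechanism can be tested. It predicts that a model trained on diluted rules tolerates much stronger compression at the end of training than it does if the same compression is applied throughout.

## References

- T. Besiroglu, E. Erdil, M. Barnett, J. You. Chinchilla scaling: A replication attempt. arXiv:2404.10102, 2024.
- M. Braverman, S. Garg, D. Woodruff. The coin problem with applications to data streams. FOCS, 2020.
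- M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC, 2024.
- G. Brown, M. Bun, A. Smith. Strong memory lower bounds for learning natural models. COLT, 2022.
- M. Finzi, S. Kapoor, D. Granziol, A. Gu, C. De Sa, J. Z. Kolter, A. G. Wilson. Compute-optimal LLMs provably generalize better with scale. ICLR, 2025.
- D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.
- J. Hoffmann et al. Training compute-optimal large language models. NeurIPS, 2022.
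- J. Huang et al. Why larger models learn more: Effects of capacity, interference, and rare-task retention. arXiv:2605.29548, 2026.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
- H. J. Jeon, B. Van Roy. Information-theoretic foundations for neural scaling laws. arXiv:2407.01456, 2024.
- Z. Li et al. Train big, then compress: Rethinking model size for efficient training and inference of transformers. ICML, 2020.
- S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS, 2023.
- X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS, 2023.
- *Memory-sample tradeoffs in high-dimensional statistics.* arXiv:2612.42591.
- E. Michaud, Z. Liu, U. Girit, M. Tegmark. The quantization model of neural scaling. NeurIPS, 2023.
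- A. Nayak, L. Varshney. An information theory of compute-optimal size scaling, emergence, and plateaus in language models. arXiv:2410.01243, 2024.
- Z. Pan, S. Wang, J. Li. Understanding LLM behaviors via compression: Data generation, knowledge acquisition and scaling laws. arXiv:2504.09597, 2025.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074, 2024.
- S. Qiu, M. Finzi, Y. Zheng, K. Zhang, A. G. Wilson. Requential coding: Pushing the limits of model compression with self-generated training data. arXiv:2607.11883, 2026.
- R. Raz. Fast learning requires good memory: A time-space lower bound for parity learning. FOCS, 2016.
- Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. Annals of Statistics, 1999.

## A Proofs

We write $Qf=\sum_xQ(x)f(x)$. We use the standard facts that $\mathsf h$ is a metric, that $\mathsf h^2$ is jointly convex and obeys data processing, and that $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$ and $\mathsf h^2\le\mathrm{KL}/2$.

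### A.1 Two Technical Lemmas

The first lemma is the Hellinger chain rule (see Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma A.1.** *Let $P,Q$ be laws of $(Z_1,\dots,Z_m)$ with conditional kernels $P_i,Q_i$. Then*
$$\mathsf h^2(P,Q)\le9\,\mathbb E_P\sum_i\mathsf h^2\big(P_i(\cdot|Z_{<i}),Q_i(\cdot|Z_{<i})\big).$$

*Proof.* Work under $P$. Let $d_i$ be the $i$th summand, let $\xi_i=\sqrt{Q_i(Z_i|Z_{<i})/P_i(Z_i|Z_{<i})}$, and let $V_i=\xi_1\cdots\xi_i$. Given the past, $1-\xi_i$ has mean $d_i$ and second moment at most $2d_i$. The identity
$$\frac1{1+v\xi}-\frac1{1+v}=\frac{v(1-\xi)}{(1+v)^2}+\frac{v^2(1-\xi)^2}{(1+v)^2(1+v\xi)}$$
shows that $1/(1+V_i)$ has conditional drift at most $d_i/4+2d_i$. Since $1-v\le4\big(\frac1{1+v}-\frac12\big)$ for $v\ge0$, we get $\mathsf h^2(P,Q)=\mathbb E(1-V_m)\le9\,\mathbb E\sum_id_i$. ∎

For a prior $\mu$, let $\bar P=\mathbb E_\mu P_\theta$ and $\epsilon_j(\mu)=\mathrm{TV}(\mathbb E_\mu P_\theta^{\otimes j},U^{\otimes j})$. Note that $\epsilon_j$ is nondecreasing in $j$. Let $\mu_x$ be the posterior after one instance $x$, chosen arbitrarily if $\bar P(x)=0$.

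**Lemma A.2.** *(i) For $j\ge2$, $\mathbb E_{x\sim U}\,\epsilon_{j-1}(\mu_x)\le2\epsilon_j(\mu)$. (ii) For $\psi:\mathcal X\to[0,L]$, $\mathbb E_\mu|P_\theta\psi-U\psi|\le L\sqrt{\epsilon_2(\mu)}$.*

*Proof.* (i) Draw $x\sim U$, then $\theta\sim\mu_x$, then $j-1$ instances of $\theta$. The left side is the distance of the resulting $j$ documents from $U^{\otimes j}$. Drawing $x\sim\bar P$ instead changes their law by at most $\epsilon_1(\mu)$ and yields $\mathbb E_\mu P_\theta^{\otimes j}$.

(ii) The function $(\psi(x)-U\psi)(\psi(x')-U\psi)$ takes values in an interval of length at most $L^2$. Its mean is zero under $U^{\otimes2}$ and is $\mathbb E_\mu(P_\theta\psi-U\psi)^2$ under $\mathbb E_\mu P_\theta^{\otimes2}$. Apply Cauchy–Schwarz. ∎

### A.2 From Several Passes to One Markov Chain

By convexity it suffices to prove Theorem 3.1 for each fixed random string, so assume that the learner is deterministic. Put $\Lambda=\epsilon^{-1/(4k)}$. The hypotheses give
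$$60D\le\sqrt\Lambda,\qquad\Lambda^{k+2}\sqrt\epsilon\le1,\qquad n\ge2+2S/\log\Lambda.\tag{3}$$

**The null chain.** Let $\mathbb P_0$ be the law under which $X_1,\dots,X_D$ are IID from $U$. Let $W$ list the states at the ends of the $r$ passes. For $1\le t\le D+1$, let $Y_t$ consist of $W$ and, for each pass, the state after $t-1$ documents of that pass. Then $Y_t$ takes at most $e^S$ values, $Y_1$ is a function of $W$, and $Y_{t+1}$ is a function of $(Y_t,X_t)$.

The event $\{Y_t=y\}$ holds exactly when, in every pass, $X_{<t}$ leads from the listed starting state to the listed intermediate state and $X_{\ge t}$ leads from there to the listed final state. It is therefore a product event, so $X_{<t}$ and $X_{\ge t}$ are independent given $Y_t$. Hence $\mathbb P_0$ is generated by drawing $Y_1$ and then drawing each $X_t$ from
$$u_t(x|y)=\mathbb P_0(X_t=x\mid Y_t=y).$$
We only consider states of positive probability.

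Let $f_{t,y}=u_t(\cdot|y)/U$, set to zero off the support of $U$, and let $g_{t,y}=\min\{f_{t,y},\Lambda\}$. For $a<b\le D+1$, let $G_{ab}(\cdot|y,x)$ be the null law of $Y_b$ given $(Y_a,X_a)=(y,x)$, and let $\bar G_{ab}(\cdot|y)$ be its null law given $Y_a=y$. Define
$$\delta_a(y)=\mathrm{TV}(u_a(\cdot|y),U),\qquad\eta_a(y)=U(f_{a,y}-g_{a,y}),$$
$$c_{ab}(y)=\sum_xu_a(x|y)\,\mathsf h^2\big(G_{ab}(\cdot|y,x),\bar G_{ab}(\cdot|y)\big).$$
All three lie in $[0,1]$. We say that $a$ is **retained** at $b$, written $a\to b$, if
$$G_{ab}(Y_b|Y_a,X_a)>\Lambda\,\bar G_{ab}(Y_b|Y_a).$$
Let $\mathcal G$ be the event that at most $n$ positions are retained at each $b$.

**Lemma A.3.** *Under $\mathbb P_0$:*

1. *$\sum_{a<b}\mathbb E\,c_{ab}(Y_a)\le S/2$ for every $b$.*
2. *$\sum_a\mathbb E\,\delta_a(Y_a)\le\sqrt{DS/2}$ and $\sum_a\mathbb E\,\eta_a(Y_a)\le n$.*
3. *$\mathbb P_0(\mathcal G^c)\le D\Lambda^{-3/2}$.*

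*Proof.* (1) By the Markov property,
$$2\,\mathbb E\,c_{ab}(Y_a)\le I(X_a;Y_b|Y_a)=H(Y_b|Y_a)-H(Y_b|Y_{a+1}).$$
The sum over $a$ telescopes to at most $H(Y_b)\le S$.

(2) Since $Y_a$ is a function of $(W,X_{<a})$ and the documents are independent,
$$\sum_a\mathbb E\,\mathrm{KL}(u_a(\cdot|Y_a)\|U)=\sum_aI(X_a;Y_a)\le\sum_aI(X_a;W|X_{<a})\le S.$$
Pinsker's inequality and Cauchy–Schwarz give the first claim. For the second, write $f=f_{a,y}$. The function $f\log f-f+1$ is nonnegative, so
$$\mathrm{KL}(u_a(\cdot|y)\|U)=U(f\log f-f+1)\ge(\log\Lambda-1)\,U(f1_{f>\Lambda})\ge\tfrac12\eta_a(y)\log\Lambda .$$
Now use (3).

(3) Fix $b$ and a value $y'$. Given the history before $X_a$, the event $G_{ab}(y'|Y_a,X_a)>\Lambda\bar G_{ab}(y'|Y_a)$ has probability at most $1/\Lambda$, by Markov's inequality. It thus occurs for $n+1$ values of $a$ with probability at most $(D/\Lambda)^{n+1}\le\Lambda^{-(n+1)/2}$. Take a union bound over the at most $De^S$ pairs $(b,y')$ and use (3). ∎

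**The killed chain.** Generate the planted data by marking each position independently with probability $p$ and drawing the marked documents from $P_\theta$. Let $T$ be the set of marks, and let $\mathbb P_{\theta,T}$ be the law given $T$.

Define a Markov chain $\tilde{\mathbb P}_{\theta,T}$ that follows the null chain except at times $t\in T$. At such a time, in state $y$, it draws $X_t$ from the subprobability measure
$$v_\theta(x)=\frac{g_{t,y}(x)P_\theta(x)}{\max\{1,P_\theta g_{t,y}\}} .$$
With the remaining probability $(1-P_\theta g_{t,y})_+$, it moves to an absorbing state $\dagger$.

The measure $v_\theta$ vanishes off the support of $U$, and on that support $v_\theta(x)\le u_t(x|y)P_\theta(x)/U(x)$. So each surviving trajectory has mass at most its null probability times $\prod_{t\in T}P_\theta(X_t)/U(X_t)$. This product is its probability under $\mathbb P_{\theta,T}$. As $\mathbb P_0$ gives no mass to $\dagger$, the formula for $\mathsf h^2$ yields
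$$\mathsf h^2\big(\mathbb P_{\theta,T}(Y_{D+1}\in\cdot),\mathbb P_0(Y_{D+1}\in\cdot)\big)\le\mathsf h^2\big(\tilde{\mathbb P}_{\theta,T}(Y_{D+1}\in\cdot),\mathbb P_0(Y_{D+1}\in\cdot)\big).\tag{4}$$
The final state of the learner is part of $Y_{D+1}$. By convexity, it remains to bound the average of the right side over $\theta$ and $T$.

### A.3 Nested Excursions

Fix $T$ and put $\bar T=T\cup\{D+1\}$. For $a\in T$, let $a^+$ be the next element of $\bar T$. Excursions from $a$ are defined recursively.

- A **depth-1 excursion** ends at $a^+$. Its cost is $\delta_a(Y_a)+c_{aa^+}(Y_a)$.
- A **depth-$j$ excursion**, $j\ge2$, first sets $b=a^+$. While $b\le D$ and $a\to b$, it runs a depth-$(j-1)$ excursion from $b$ and replaces $b$ by the end of that excursion. It ends at the final value of $b$. Its cost is the sum of the costs of its subexcursions and its own cost
$$\eta_a(Y_a)+1\{\text{it ends at }D+1\text{ and }a\to D+1\}.$$

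The end $b$ is a stopping time, decided before $X_b$ is drawn. The *outcome* of the excursion is $(b,Y_b)$, or $\dagger$ if the chain dies during it. Let $O_j^\theta(a,y)$ and $O_j^0(a,y)$ be the laws of the outcome under the killed and null chains started from $Y_a=y$.

**Lemma A.4.** *For every $j\ge1$, prior $\mu$, mark $a$ and state $y$,*
$$\mathbb E_{\theta\sim\mu}\,\mathsf h^2\big(O_j^\theta(a,y),O_j^0(a,y)\big)\le18^{j-1}\,\mathbb E_0[\mathrm{cost}\mid Y_a=y]+\Lambda^{j+1}\sqrt{\epsilon_j(\mu)} .$$

*Proof.* We suppress $(a,y)$ and write $\epsilon_j=\epsilon_j(\mu)$. Since $\mu(\theta)v_\theta(x)\le g(x)\bar P(x)\mu_x(\theta)$, every function $F$ with values in $[0,1]$ satisfies
$$\mathbb E_\mu\sum_xv_\theta(x)F(\theta,x)\le\sum_xg(x)U(x)\,\mathbb E_{\mu_x}F(\theta,x)+\Lambda\epsilon_1 .\tag{5}$$
We will also use $gU\le u$. Documents with $u(x)=0$ have $g(x)=0$ and play no role.

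*Base case.* By Jensen's inequality, the mean probability of dying is
$$\mathbb E_\mu(1-P_\theta g)_+\le\bar P(1-g)_+\le U(1-f)_++\epsilon_1=\delta_a+\epsilon_1 .$$
Apply convexity, and then (5) with $F=\mathsf h^2(G_{aa^+}(\cdot|x),\bar G_{aa^+})$. This bounds the left side by $\delta_a+c_{aa^+}+(1+\Lambda)\epsilon_1$, which proves the case $j=1$.

*Inductive step.* Let $j\ge2$. Let $O'_\theta$ be the law of the outcome when step $a$ follows the killed chain and all later steps follow the null chain. Then
$$\mathsf h^2(O_j^\theta,O_j^0)\le2\,\mathsf h^2(O_j^\theta,O'_\theta)+2\,\mathrm{TV}(O'_\theta,O_j^0).\tag{6}$$

*Conditioning on the opening instance.* Let $F(\theta,x)$ be the squared Hellinger distance between the killed and null outcomes given $X_a=x$. By joint convexity, $\mathsf h^2(O_j^\theta,O'_\theta)\le\sum_xv_\theta(x)F(\theta,x)$.

Given $x$, the successive pairs $(b,Y_b)$ in the loop form a stopped Markov chain under both laws. The first pair has the same distribution under both, and the stopping rule is the same function of the current pair. The transition kernels are $O^\theta_{j-1}$ and $O^0_{j-1}$. Lemma A.1, with the expectation taken under the null chain, gives
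$$F(\theta,x)\le9\,\mathbb E_0\Big[\sum_b\mathsf h^2\big(O^\theta_{j-1}(b,Y_b),O^0_{j-1}(b,Y_b)\big)\,\Big|\,X_a=x\Big],$$
where $b$ runs over the starts of the at most $D$ subexcursions.

The null chain does not depend on $\theta$. We can therefore average over $\theta\sim\mu_x$ inside the expectation and apply the inductive hypothesis with prior $\mu_x$. By Cauchy–Schwarz and Lemma A.2(i),
$$\sum_xg(x)U(x)\sqrt{\epsilon_{j-1}(\mu_x)}\le\sqrt{2\Lambda\epsilon_j}.$$
Together with (5), this yields
$$\mathbb E_\mu\mathsf h^2(O_j^\theta,O'_\theta)\le9\cdot18^{j-2}\,\mathbb E_0[\text{cost of subexcursions}]+9D\Lambda^j\sqrt{2\Lambda\epsilon_j}+\Lambda\epsilon_1.\tag{7}$$

*Forgetting the opening instance.* For $o=(b,y')$, let $J_o(x)$ be the null probability of outcome $o$ given $X_a=x$. Put
$$J'_o(x)=J_o(x)\,1\{G_{ab}(y'|x)\le\Lambda\bar G_{ab}(y')\}.$$
Since $J_o(x)\le G_{ab}(y'|x)$, we have $J'_o\le\Lambda\bar G_{ab}(y')$, and hence
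$$\sum_o\max_x g(x)J'_o(x)\le\Lambda^2D.\tag{8}$$
The difference $J-J'$ accounts exactly for the excursions that end at $D+1$ with $a$ still retained.

Let $Z=\max\{1,P_\theta g\}$. Then $O_j^0(o)=U(fJ_o)$ and $O'_\theta(o)\ge P_\theta(gJ'_o)/Z$. Therefore
$$\mathrm{TV}(O'_\theta,O^0_j)=\sum_o\big(O^0_j(o)-O'_\theta(o)\big)_+\le\sum_oU(fJ_o-gJ'_o)+\sum_o\big|(U-P_\theta)(gJ'_o)\big|+\Big(1-\frac1Z\Big)P_\theta g .$$
We bound the three terms in turn.

- Writing $fJ_o-gJ'_o=(f-g)J'_o+f(J_o-J'_o)$ shows that the first is at most the expected own cost.
- By (8) and Lemma A.2(ii), the second has mean at most $\Lambda^2D\sqrt{\epsilon_2}$.
- The third equals $(P_\theta g-1)_+\le|P_\theta g-Ug|$, which has mean at most $\Lambda\sqrt{\epsilon_2}$.

Thus
$$\mathbb E_\mu\mathrm{TV}(O'_\theta,O_j^0)\le\mathbb E_0[\text{own cost}]+2\Lambda^2D\sqrt{\epsilon_j}.\tag{9}$$

Insert (7) and (9) into (6). The cost terms sum to at most $18^{j-1}\mathbb E_0[\mathrm{cost}]$. The coefficient of $\sqrt{\epsilon_j}$ is at most $18\sqrt2D\Lambda^{j+1/2}+2\Lambda+4\Lambda^2D$, which is at most $\Lambda^{j+1}$ by (3). ∎

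**Proof of Theorem 3.1.** Assume $pn\le1$, since otherwise the bound is trivial. Starting at $\min\bar T$, run depth-$k$ excursions one after another until time $D+1$, and let $\Sigma$ be their total cost. The two chains agree before the first mark. By Lemmas A.1 and A.4, the $\theta$-average of the right side of (4) is at most
$$9\cdot18^{k-1}\,\mathbb E_0\Sigma+9D\Lambda^{k+1}\sqrt\epsilon\ \le\ \tfrac12\,18^k\,\mathbb E_0\Sigma+\Lambda^{-1/2}.\tag{10}$$

We now average over $T$. Under the null law, $T$ is independent of the trajectory and hence of the relation $\to$. Each mark starts exactly one excursion, so $\Sigma\le2D$. By Lemma A.3(3), the event $\mathcal G^c$ contributes at most $2D^2\Lambda^{-3/2}\le\Lambda^{-1/2}$ to the mean of $\Sigma$.

On $\mathcal G$, the own costs of the excursions of depth at least two total at most $\sum_{a\in T}(\eta_a+1\{a\to D+1\})$. By Lemma A.3(2), they contribute at most $2pn$.

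A depth-1 excursion can start at $a$ only if there is a chain $a_1\to a_2\to\dots\to a_k=a$ consisting of marks. On $\mathcal G$, at most $n^{k-1}$ chains of positions end at $a$, and each lies in $T$ with probability $p^k$. Since a depth-1 excursion costs at most $2$, these excursions contribute at most $2pD(pn)^{k-1}$.

For a second bound on the same contribution, use $c_{aa^+}\le\sum_{b>a}1\{b\in\bar T\}c_{ab}$ and Lemma A.3(1,2). This gives
$$p^kn^{k-1}\Big[\sqrt{DS/2}+(1+pD)\frac S2\Big]\le(pn)^{k-1}\Big[\frac14+(1+pD)\,pS\Big],$$
where we used $p\sqrt{DS/2}\le\frac14+\frac12p^2DS$. Taking the better of the two bounds, and using $(pn)^{k-1}\le pn$, we obtain
$$\mathbb E\,\Sigma\le3pn+2(1+pD)(pn)^{k-1}\min\{pS,1\}+\Lambda^{-1/2}.$$
Substituting into (10), with $\Lambda^{-1/2}=\epsilon^{1/(8k)}$, proves (1). ∎

### A.4 Lower Bound on the Loss

**Proof of Theorem 3.2.** Let $\Gamma$ be a large constant, $K=\lceil\Gamma\rho^{-(1-\beta)}\rceil$ and $I=\{K+1,\dots,2K\}$. For $i\in I$ we have $p_i\le\rho/\Gamma$. Also $p_{2K}\gtrsim\rho\ge1/D$, so $p_{2K}\ge q^{-1/4}$ for large $q$, and $Kp_{2K}\gtrsim\rho^\beta$.

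Call rule $i$ *covered* if $\hat P(A_{\theta_i})>q^{-1/2}$. By (A2) and Markov's inequality, a model that is independent of $\theta_i$ given its topic covers it with probability at most $q^{-1/2}$. We claim that the learner covers at most $K/2$ rules of $I$ in expectation.

*Case 1: $\rho=1/D$.* Replace the documents of rule $i$ by background documents. This makes the model independent of $\theta_i$, and it changes the data with probability at most $p_iD\le1/\Gamma$. So rule $i$ is covered with probability at most $1/\Gamma+q^{-1/2}\le1/2$.

*Case 2: $\rho=N^{-s}$.* Here $K\ge\Gamma N$. Let $M$ be the final state, $\omega$ the random string, and $\alpha_i$ the probability that rule $i$ is covered. Data processing applied to this event gives $I(\theta_i;M,\omega)\ge\alpha_iw/2-\log2$. The rules and $\omega$ are independent, so $\sum_iI(\theta_i;M,\omega)\le H(M)\le Nw$. The average of $\alpha_i$ over $I$ is therefore at most $2/\Gamma+(2\log2)/w\le1/2$.

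*Case 3: $\rho$ is one of the last two entries.* Then
$$\rho D\,(\rho rN)^{k-1}\min\{w\rho rN,1\}\le1.\tag{11}$$
Since $\rho D\ge1$, this also gives $\rho rN\le1$.

Fix $i\in I$, and condition on the topic $z$ of $\theta_i$ and on all other rules. Since $U\ge U_z/\ell$, we can write
$$P=\gamma\big[(1-p)U_z+pP_{\theta_i}\big]+(1-\gamma)P',\qquad\gamma=\frac1{2\ell}+p_i,\qquad p=\frac{p_i}\gamma\le\frac{2\ell\rho}\Gamma,$$
where $P'$ is determined by the conditioning. A learner that receives documents from the bracketed distribution can simulate ours. It replaces each position, with probability $1-\gamma$, by a draw from $P'$. The replacements are read from its random string, so they are the same in every epoch.

Apply Theorem 3.1 to this learner, with background $U_z$, $\epsilon=\ell/q$ and $S\le2rNw$. For large $q$, the condition on $D$ holds and $n\le34krN$. Using (11) and $1+pD\le2\rho D$, the right side of (1) is $O(1/\Gamma)+18^k\epsilon^{1/(8k)}$. This is at most $1/32$ for large $\Gamma$ and $q$, so the mean total variation distance is at most $1/4$. Under the null law the model is independent of $\theta_i$ given $z$. Hence rule $i$ is covered with probability at most $1/4+q^{-1/2}\le1/2$.

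This proves the claim. Let $J\subseteq I$ be the set of uncovered rules, and let $A=\bigcup_{i\in J}A_{\theta_i}$. Then $P(A)\ge|J|p_{2K}$ and $\hat P(A)\le|J|q^{-1/2}$. If $J$ is nonempty, data processing gives
$$\mathrm{KL}(P\|\hat P)\ge P(A)\Big(\log\frac{P(A)}{\hat P(A)}-1\Big)\ge|J|\,p_{2K}\Big(\frac w4-1\Big).$$
Since $\mathbb E|J|\ge K/2$, the excess loss is $\gtrsim w\rho^\beta$. ∎

### A.5 Compute-Optimal Allocation

**Proof of Theorem 3.3.** For the upper bound we use the mixture estimator of Yang and Barron (1999). By (A1), $|\mathcal X|\le q^\ell$, so a learner of size $\ell D$ can store all the data. Put $K=\lceil D^{1-\beta}\rceil$ and
$$Q_{\theta_{1:K}}=\sum_{i\le K}p_iP_{\theta_i}+\Big(1-\sum_{i\le K}p_i\Big)U .$$
For the true rules, convexity and (A1) give
$$\mathrm{KL}(P\|Q_{\theta_{1:K}})\le\ell w\sum_{i>K}p_i\lesssim wD^{-\beta}.$$
Let $\bar Q$ be the uniform mixture of $Q_\vartheta^{\otimes(D+1)}$ over $\vartheta\in\Theta^K$. Then
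$$\mathrm{KL}(P^{\otimes(D+1)}\|\bar Q)\le K\ell w+(D+1)\,\mathrm{KL}(P\|Q_{\theta_{1:K}}).$$
Output the average of the $D+1$ successive predictive distributions of $\bar Q$. By the chain rule and convexity, its excess loss is at most the last bound divided by $D+1$, which is $\lesssim wD^{-\beta}$. Take $D=\lfloor\sqrt{C/\ell}\rfloor$. If $C<\ell$, output $U$, whose excess loss is at most $\ell w$.

For the lower bound, apply Theorem 3.2 at order two. Its last entry is $(rND)^{-1/2}\ge C^{-1/2}$.

Now suppose that a learner is within a factor $\lambda$ of optimal. Then every entry of $\rho$ is $\lesssim C^{-1/2}$, at every order from $2$ to $k$.

- The first entry gives $D\gtrsim\sqrt C$, and hence $rN\lesssim\sqrt C$.
- The third entry at order two gives $C^{3/2}\lesssim w(rN)^2D\le w\,rN\,C$. Hence $rN\gtrsim\sqrt C/w$ and $D\lesssim w\sqrt C$.
- If $k\ge3$, the last entry at order three gives the same inequalities without $w$. ∎

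### A.6 A Matching Learner

**Proof of Theorem 4.1.** The lower bound is Theorem 3.2. For the upper bound, let
$$\sigma=\max\{D^{-1},\ (N^kD)^{-1/(k+1)},\ N^{-s}\},$$
and let $\tau=\Gamma\sigma$ for a large constant $\Gamma$. We may assume that $\sigma$ is below a small constant, since otherwise the output $U$ suffices. Set
$$K=\lceil\tau^{-(1-\beta)}\rceil,\qquad B=\big\lfloor\min\{N/(2\ell),1/\tau\}\big\rfloor,\qquad m=\lceil(B\tau)^{-(k+1)}\rceil .$$
Then $B\ge k+1$ and $1\le m(B\tau)^{k+1}\le2$. For large $\Gamma$,
$$mB\le2B^{-k}\tau^{-(k+1)}\le2(4\ell)^kD/\Gamma\le D/2,\qquad7K(\ell+2)\le N/2 .$$

*The learner.* Read $m$ blocks of $B$ documents, storing one block at a time. Whenever $k+1$ documents of a block lie in exactly one $A_\theta$, add $\theta$ to a table with $7K$ slots, provided it is new and there is room.

On the last $D_2=\lceil D/2\rceil$ documents, assign each document to the first listed rule that contains it, or otherwise to a residual class. Output the mixture of the listed $P_\theta$ and $U$, with weights proportional to the class counts plus one. The buffer takes at most $N/2$ words, and each slot with its counter takes at most $\ell+2$ words.

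*An ideal run.* Compare this with a run that sees the source of each document and has an unlimited table. It lists the set $F$ of rules that have $k+1$ instances in some block. Apart from overflow, the two runs can differ in only two ways.

- Some $k+1$ documents violate the conclusion of (A4).
- Some document lies in $A_{\theta_i}$ for a rule $i$ that occurs in the data but is not its source.

By (A4) and (A2), these events have total probability at most $(\ell D^{k+1}+D^2)/q\lesssim1/D$.

*Overflow.* Let $\lambda_i=m\binom B{k+1}p_i^{k+1}$. Since $p_i/\tau\le(K/i)^s$ and $k\ge2$, we have $\sum_{i>K}\lambda_i\le K$. Hence $\mathbb E|F|\le2K$.

Distinct rules are witnessed by disjoint sets of positions. A union bound over witnesses shows that any given set of rules lies in $F$ with probability at most the product of its $\lambda_i$. Overflow requires at least $6K$ rules with $i>K$, so its probability is at most $K^{6K}/(6K)!\le e^{-K}\lesssim\tau^\beta$.

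The output always satisfies $\hat P\ge U/(D+7K+1)$, so $\mathrm{KL}(P\|\hat P)\lesssim w$. All the exceptional events together therefore contribute $\lesssim w\tau^\beta$.

*Missed rules.* Suppose $p_i\ge\tau$, and put $b=\min\{B,\lceil(k+1)/p_i\rceil\}$. Then $B\tau\le bp_i\le k+2$. The blocks contain at least $mB/(2b)$ disjoint windows of length $b$. Each window contains $k+1$ instances of rule $i$ with probability at least
$$\binom b{k+1}p_i^{k+1}(1-p_i)^b\gtrsim(bp_i)^{k+1}.$$
The windows are independent, and the expected number of successes is $\gtrsim mBp_i(B\tau)^k\ge p_i/\tau$. Thus $\Pr(i\notin F)\lesssim\tau/p_i$, a bound that is trivial when $p_i<\tau$. It follows that
$$\mathbb E\sum_{i\notin F}p_i\lesssim K\tau+\sum_{i>K}p_i\lesssim\tau^\beta .$$

*Loss of the ideal run.* Given $F$, let $\mathbf p$ and $\hat{\mathbf p}$ be the true and estimated class probabilities. A binomial count $n_j$ satisfies $\mathbb E\frac1{n_j+1}\le\frac1{(D_2+1)\mathbf p_j}$. Jensen's inequality then gives
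$$\mathbb E\big[\mathrm{KL}(\mathbf p\|\hat{\mathbf p})\mid F\big]\le\log\sum_j\mathbb E\Big[\frac{\mathbf p_j^2}{\hat{\mathbf p}_j}\,\Big|\,F\Big]\le\frac{|F|}{D_2+1}.$$
By the chain rule, data processing and convexity,
$$\mathrm{KL}(P\|\hat P)\le\mathrm{KL}(\mathbf p\|\hat{\mathbf p})+\ell w\sum_{i\notin F}p_i .$$
The mean of the right side is $\lesssim K/D+w\tau^\beta\lesssim w\sigma^\beta$, which proves (2).

*Running time for lines.* For each new point, compute the slopes to the buffered points that have a different first coordinate, and sort them. Repeated slopes identify the collinear triples containing the new point. Updating the table and counting instances also take $O(N\log N)$ operations. This agrees with the learner above unless two documents share a first coordinate, which has probability at most $D^2/q$. ∎

### A.7 Compressibility and Generalization

**Proof of Corollary 5.1.** (1) For $N=\ell D$ we have $\sigma=1/D$ in Appendix A.6. The output is determined by the table and its counters, which occupy $O(D^{1-\beta})$ words.

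Let $\mathcal H$ be the set of possible outputs. The mixture $|\mathcal H|^{-1}\sum_{Q\in\mathcal H}Q^{\otimes D}$ is a probability distribution, and on the training data it is at least $\hat P^{\otimes D}/|\mathcal H|$. Gibbs' inequality therefore shows that, given $P$, the expected training loss is at least $H(P)-(\log|\mathcal H|)/D$. So the expected gap is at most the excess loss plus $(\log|\mathcal H|)/D$, which is $O(wD^{-\beta})$.

(2) Case 2 of Appendix A.4 uses only the number of values of $M$ and the bound $\rho\ge1/D$. It shows that any code with $N'\le D^{1-\beta}$ words has excess loss $\gtrsim w(N')^{-\beta/(1-\beta)}$. Hence $N'=\Omega(D^{1-\beta})$.

(3) For a learner of size $N'$ and a bounded number of epochs, Theorem 3.2 gives $w(N')^kD'=\Omega(D^{k+1})$. Substituting $N'=O(D^{1-\beta})$ gives both claims. ∎
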